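# Exact Privacy of Permuted SGD with Output Perturbation for Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lee and Kifer bounded the Rényi differential privacy of permuted mini-batch SGD with output perturbation through a "randomized sensitivity", which depends on the batch containing the modified record. Their bound, like later bounds based on joint convexity, treats that batch as known to the attacker. We remove this relaxation and determine the exact worst-case (ε, δ) privacy profile of the same algorithm over smooth, strongly convex losses with bounded gradient differences. The profile is a one-dimensional Gaussian integral. It is exact for every noise level, number of epochs and averaging interval, provided the step size is at most 2/(L+μ).

The resulting Rényi guarantee is strictly better than the earlier one at every order, unless all batches have equal sensitivity. For large noise it replaces the mean of the squared sensitivities by the square of their mean, with the optimal constant. The gain can grow linearly with the number of batches.

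## 1 INTRODUCTION

Output perturbation makes a training procedure private without changing it: the optimizer runs as usual, and noise is added once to its result [5, 17, 19]. The accuracy of the released model therefore depends directly on how tightly this noise is calibrated.

Given records $D=(d_1,\dots,d_n)$, empirical risk minimization (ERM) asks for

$$\mathbf w^*=\arg\min_{\mathbf w\in\mathbb R^p}\frac1n\sum_{i=1}^n f(\mathbf w,d_i).$$

The RSGD-AR algorithm of Chen, Lee and Kifer [6] permutes the records, cycles through $m$ mini-batches with periodic averaging, and adds $\mathcal N(0,\sigma^2\mathbf I)$ to the result. Let $\Delta[j]$ be their bound on the effect of changing one record of batch $j$. Their main result [6, Proposition 3] gives Rényi differential privacy (RDP) of order $\alpha$ with parameter

$$\epsilon_{\rm CLK}(\alpha)=\frac1{\alpha-1}\log\Big(\frac1m\sum_{j=1}^m e^{\alpha(\alpha-1)\Delta[j]^2/(2\sigma^2)}\Big).\tag{1}$$

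This guarantee would remain true if the permutation were published. We compute how much is gained by keeping it secret.

- We give the exact worst-case $(\epsilon,\delta)$ profile of RSGD-AR, and from it an RDP bound that improves (1) at every order (Proposition 1).
- We show that for large noise the optimal RDP parameter is $(1+o(1))\,\alpha\bar\Delta^2/(2\sigma^2)$, where $\bar\Delta$ is the mean sensitivity. The error terms are explicit (Proposition 2).
- We give a closed-form rule for choosing $\sigma$ (Proposition 3).
- We exhibit settings where (1) is too large by a factor of $m\mu/L$, and where even lossless accounting based on joint convexity adds too much noise by an unbounded factor.

Section 2 discusses earlier work and Section 3 collects background. Section 4 states the results, and Section 5 compares them with existing bounds. Proofs are in the supplementary material at the end.

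## 2 RELATED WORK

Chaudhuri et al. [5] perturbed the exact minimizer of a strongly convex objective. Zhang et al. [19] and Wu et al. [17] perturbed the outputs of gradient descent and SGD, using worst-case sensitivity. The closest work to ours is that of Chen et al. [6], who used the permutation to reduce the noise. The algorithm and the sensitivity recursion below are theirs. Our contribution is the accounting.

Bound (1) follows from joint convexity. Ye and Shokri [18] used the same step for shuffled gradient descent with noise in every iteration, a setting related to amplification by iteration [12, 1]. Wang et al. [16] gave a version of joint convexity for trade-off functions. It avoids the loss in converting RDP to $(\epsilon,\delta)$-DP, but it still reveals the mixture index.

Balle et al. [3] went beyond joint convexity for mixtures with a common component, such as the event that a record is not sampled; see also [16]. A permutation uses every record, so this component is missing. Choquette-Choo et al. [7] analyzed random sensitivities by comparing a Gaussian mixture with a single Gaussian under add/remove adjacency. We show that this pair underestimates the privacy loss in our setting. Schuchardt et al. [15] reduced amplification to the construction of a simultaneous coupling of conditional sampling distributions. We condition in the same way, but couple only after reducing the output to one real number.

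Erlingsson et al. [10] and Feldman et al. [11] studied shuffling of locally private reports. Those results need noise for each record. Our pairing of permutations by a swap is a standard device of that literature [10].

Bok [4] recently showed that, for the subsampled Gaussian mechanism under replacement, a direct Rényi analysis can improve on one that passes through the exact profile. Accordingly, we claim exactness for our profile and only asymptotic sharpness for our Rényi bound.

## 3 PRELIMINARIES

Datasets $D,D'\in\mathcal Z^n$ are neighbors if they differ in one record. We write $G$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $x_+=\max\{x,0\}$.

### 3.1 Differential Privacy

For distributions $P,Q$ and $\epsilon\ge0$, let $\delta(\epsilon;P,Q)=\sup_E\,[P(E)-e^\epsilon Q(E)]$.

**Definition 1** ([9, 3]). *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\delta(\epsilon;\mathcal M(D),\mathcal M(D'))\le\delta$ for all neighbors. The least such $\delta$, as a function of $\epsilon$, is its privacy profile.*

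The pair $\mathcal N(c,1),\mathcal N(0,1)$, in either order, has profile

$$\delta_{\rm G}(\epsilon;c)=\mathbb E\big(e^{cG-c^2/2}-e^\epsilon\big)_+ .$$

The next lemma is the Neyman–Pearson lemma in the form that underlies Gaussian differential privacy.

**Lemma 1** ([8]). *Let $P_{\mathbf x}=\mathcal N(\mathbf x,\sigma^2\mathbf I)$. For every Borel set $E$,*

$$\Phi^{-1}(P_{\mathbf x}(E))\le\Phi^{-1}(P_{\mathbf x'}(E))+\|\mathbf x-\mathbf x'\|/\sigma .$$

### 3.2 Rényi Differential Privacy

**Definition 2** ([13]). *For $\alpha>1$, let $H_\alpha(P;Q)=\mathbb E_Q(dP/dQ)^\alpha$ and $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log H_\alpha(P;Q)$. A mechanism is $(\alpha,\epsilon)$-RDP if $\mathrm D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all neighbors.*

Such a mechanism is $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP [13]. In the other direction we use the following identity.

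**Lemma 2** ([14, 3]). *If $P$ and $Q$ are mutually absolutely continuous, then*

$$H_\alpha(P;Q)=1+\alpha(\alpha-1)\int_0^\infty\Big[e^{(\alpha-1)\epsilon}\delta(\epsilon;P,Q)+e^{-\alpha\epsilon}\delta(\epsilon;Q,P)\Big]d\epsilon .$$

### 3.3 Convex Empirical Risk Minimization

Let $\mathcal F$ be the class of losses on $\mathbb R^p$, over any record space, with these properties.

1. **Smoothness and strong convexity.** Each $f(\cdot,d)$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
2. **Bounded gradient differences.** $\|\nabla f(\mathbf w,d)-\nabla f(\mathbf w,d')\|\le2R$ for all $\mathbf w,d,d'$.

Chen et al. assume $\|\nabla f\|\le R$ on a parameter set $\Theta$. Their sensitivity bound needs only the consequence stated in Condition 2. Unlike a bound on $\nabla f$, this condition is compatible with strong convexity on all of $\mathbb R^p$. It holds for any $R$-Lipschitz data term plus a data-independent regularizer.

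### 3.4 Gradient Descent Operator

For a batch $B$ of size $\nu$, let $\mathcal T_B(\mathbf w)=\mathbf w-\frac\eta\nu\sum_{d\in B}\nabla f(\mathbf w,d)$.

**Lemma 3** ([6, Lemma 2]). *Let $\rho=\max\{|1-\eta\mu|,|1-\eta L|\}$, and let $B,B'$ differ in one record. Then*

$$\|\mathcal T_B(\mathbf w)-\mathcal T_B(\mathbf w')\|\le\rho\|\mathbf w-\mathbf w'\|,\qquad \|\mathcal T_B(\mathbf w)-\mathcal T_{B'}(\mathbf w')\|\le\rho\|\mathbf w-\mathbf w'\|+\frac{2\eta R}\nu .$$

Our upper bounds use the loss only through Lemma 3. They therefore also hold under the hypotheses of [6], with or without projection onto a closed convex set $\Theta$.

## 4 ALGORITHM AND ANALYSIS

### 4.1 Mini-batch SGD in a Fixed Order

Let $n=m\nu$. Algorithm 1 shows RSGD-AR together with its sensitivity calculation. The vector $\boldsymbol\Delta$ does not depend on the data.

**Algorithm 1: RSGD-AR [6]**

```
Input: data D, start w0, epochs T, step size η0, averaging interval τ, noise σ
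1  permute D uniformly and cut it into batches B_1, ..., B_m
2  w = w0,  Δ = (0, ..., 0)
3  for s = 1 to T
4      η = η0 / (1 + ((s−1) mod τ)),  ρ = max{|1−ημ|, |1−ηL|}
5      for j = 1 to m
6          w = T_{B_j}(w),  Δ = ρΔ + (2ηR/ν) e_j
7      if s mod τ = 0
8          (w, Δ) = mean of the last mτ pairs computed in line 6
9  return w + N(0, σ² I)
```

Suppose two sequences enter line 2 and differ at a single position, in batch $j$. By Lemma 3 and the triangle inequality, their final iterates are within $\Delta[j]$ of each other. We write

$$c_j=\frac{\Delta[j]}\sigma,\qquad \bar c=\frac{\bar\Delta}\sigma=\frac1m\sum_jc_j,\qquad K=\frac{\Delta_{\max}}{\sigma}=\max_jc_j .$$

If $\eta_0\le2/(L+\mu)$, then $\rho=1-\eta\mu$ at every step. Lines 6 and 8 then preserve the inequality

$$\sum_j\Delta[j]\le\frac{2R}{\mu\nu},\qquad\text{so}\qquad\bar\Delta\le\frac{2R}{\mu n}.\tag{2}$$

### 4.2 Randomly Permuted Batches

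Fix an event and measure its probability on the scale $\Phi^{-1}$. Fix also a permutation, and let the modified record range over all possible values. By Lemma 1, the resulting numbers lie in an interval whose length is the normalized sensitivity of that record's position. Joint convexity allows these intervals to be placed independently of each other.

They are in fact constrained. Swap the modified record with another record $y$. Giving the modified record the value $y$ produces the same sequence before and after the swap, so the two intervals intersect.

These swaps do not combine into one coupling of all positions. However, once the intervals belonging to each position are sorted, intervals of equal rank intersect pairwise. They therefore share a point $a$. This leads to a bound for any mechanism with a Gaussian guarantee at each position.

**Lemma 4.** *Let $c_1,\dots,c_n\ge0$, and let $\mathcal A$ be a mechanism on $\mathcal Z^n$. Suppose that for every event $E$ and all $z,z'$ differing only at position $i$,*

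$$\Phi^{-1}(\Pr[\mathcal A(z)\in E])\le\Phi^{-1}(\Pr[\mathcal A(z')\in E])+c_i .\tag{3}$$

*Then, for every $\epsilon\ge0$, running $\mathcal A$ on a uniformly permuted dataset is $(\epsilon,\sup_a\Psi(a))$-DP, where*

$$\Psi(a)=\frac1n\sum_{i=1}^n\ \max_{l\in[a-c_i,\,a]}\big[\Phi(l+c_i)-e^\epsilon\Phi(l)\big].$$

The supremum can be evaluated. Define

$$h(t)=\frac1n\sum_{i=1}^n\Big[\big(e^{c_it-c_i^2/2}-e^\epsilon\big)_+-\big(e^{\epsilon-c_it-c_i^2/2}-1\big)_+\Big].$$

**Lemma 5.** *Suppose some $c_i>0$. Then $h$ is nondecreasing and has a root $t_0$, and $\sup_a\Psi(a)=\Psi(-t_0)=\mathbb E\,h(G)_+$.*

Thus one bisection computes the bound.

### 4.3 SGD with Permutation and Averaging

In Algorithm 1, each of $c_1,\dots,c_m$ belongs to $\nu$ positions. The bound of Lemma 5 becomes

$$\delta_{\mathbf c}(\epsilon)=\mathbb E\bigg(\frac1m\sum_{j=1}^m\Big[\big(e^{c_jG-c_j^2/2}-e^\epsilon\big)_+-\big(e^{\epsilon-c_jG-c_j^2/2}-1\big)_+\Big]\bigg)_+ .\tag{4}$$

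Deleting the subtracted terms gives the joint convexity bound $\delta_{\rm JC}(\epsilon)=\frac1m\sum_j\delta_{\rm G}(\epsilon;c_j)$. Our main result shows that these terms capture the entire benefit of hiding the permutation.

**Proposition 1** (Main result). *Fix $m,\nu,T,\tau\ge1$, $\eta_0,\sigma>0$ and $\mathbf w_0$.*

*(a) For every $f\in\mathcal F$ and $\epsilon\ge0$, Algorithm 1 is $(\epsilon,\delta_{\mathbf c}(\epsilon))$-DP.*

*(b) Suppose $\mu<L$, $\eta_0\le2/(L+\mu)$ and $p\ge2$. Then for every $\epsilon\ge0$, the supremum over $f\in\mathcal F$ of the privacy profile of Algorithm 1 at $\epsilon$ equals $\delta_{\mathbf c}(\epsilon)$.*

*(c) For every $f\in\mathcal F$ and $\alpha>1$, Algorithm 1 is $(\alpha,\epsilon_{\mathbf c}(\alpha))$-RDP, where*

$$\epsilon_{\mathbf c}(\alpha)=\frac1{\alpha-1}\log\Big(1+\alpha(\alpha-1)\int_0^\infty\big(e^{(\alpha-1)\epsilon}+e^{-\alpha\epsilon}\big)\,\delta_{\mathbf c}(\epsilon)\,d\epsilon\Big).$$

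*Moreover $\epsilon_{\mathbf c}(\alpha)\le\epsilon_{\rm CLK}(\alpha)$, and the inequality is strict unless all $\Delta[j]$ are equal.*

**Relation to subsampling.** If a fraction $q$ of the $c_j$ equal $c$ and the rest vanish, (4) reduces to $\mathbb E(qe^{cG-c^2/2}+1-q-e^\epsilon)_+$. This is the known profile of the subsampled Gaussian mechanism [3].

One might therefore expect the pair $\frac1m\sum_j\mathcal N(c_j,1)$ and $\mathcal N(0,1)$ to be the worst case in general. It is not. Taking $a=0$ and $l=-c_j/2$ gives $\delta_{\mathbf c}(0)=\frac1m\sum_j(2\Phi(c_j/2)-1)$. This exceeds the total variation distance of that pair whenever two positive $c_j$ differ, because their optimal thresholds $c_j/2$ differ.

### 4.4 Calibrating the Noise

For large $\sigma$, bound (1) behaves like $\frac\alpha2\cdot\frac1m\sum_jc_j^2$. The correct quantity is $\frac\alpha2\bar c^2$.

**Proposition 2.** *For every $\alpha>1$ and $r\ge10\alpha K$,*

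$$\epsilon_{\mathbf c}(\alpha)\le\frac{\alpha\bar\Delta^2}{2\sigma^2}\Big(e^{5Kr/2}+4e^{-r^2/8}\Big).$$

*If $\eta_0\le2/(L+\mu)$, no RDP parameter below $\alpha\bar\Delta^2/(2\sigma^2)$ is valid for all $f\in\mathcal F$. For losses with $\|\nabla f\|\le R$ on a set $\Theta$, and iterates projected onto $\Theta$, this lower bound holds with an additional factor $(1-1/\nu)^2(1-\alpha K^2/4)$.*

Take $r=\max\{10\alpha K,K^{-1/2}\}$. As $\alpha K^2\to0$, the factor in parentheses tends to 1, uniformly in all other parameters. So both $\epsilon_{\mathbf c}(\alpha)$ and the optimal RDP parameter over $\mathcal F$ are $(1+o(1))\,\alpha\bar\Delta^2/(2\sigma^2)$.

The next rule applies at every privacy level.

**Proposition 3.** *Let $\epsilon>0$, $\delta\in(0,1)$ and $A=\log(1+\epsilon\Delta_{\max}/\bar\Delta)$. Algorithm 1 is $(\epsilon,\delta)$-DP whenever*

$$\sigma\ge\Delta_{\max}\,\frac{\sqrt{2\log(1/\delta)}+\sqrt{3A}}{A}.$$

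## 5 COMPARISON WITH EARLIER BOUNDS

The comparisons in this section are analytical. We ran no experiments.

**Baselines.** We compare with (1) and with $\delta_{\rm JC}$, the guarantee given by joint convexity in its lossless form [16].

**Parameter settings.** Take one epoch without averaging ($T=1<\tau$), with $\eta_0=2/(L+\mu)$ and $\kappa=L/\mu>1$. Then $\rho=\frac{\kappa-1}{\kappa+1}$ and $\Delta[j]=\Delta_{\max}\rho^{m-j}$. In particular, $\Delta_{\max}/\bar\Delta\ge2m/(\kappa+1)$.

### 5.1 Rényi Parameters

Jensen's inequality gives $\epsilon_{\rm CLK}(\alpha)\ge\frac\alpha{2m}\sum_jc_j^2$. Summing the geometric series gives

$$\frac{\frac1m\sum_jc_j^2}{\bar c^2}=\frac m\kappa\cdot\frac{1+\rho^m}{1-\rho^m}.$$

By Proposition 2, $\epsilon_{\rm CLK}(\alpha)/\epsilon_{\mathbf c}(\alpha)\ge(1-o(1))\,m/\kappa$ as $\alpha K^2\to0$.

The gain is smaller when the sensitivities are more even, as they tend to be after averaging. For $T=\tau=1$ and $\eta_0\to0$, $\Delta[j]$ becomes proportional to $m-j+1$. The ratio above is then $\frac{2(2m+1)}{3(m+1)}$, which is about $4/3$.

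### 5.2 Noise at a Fixed Privacy Level

Keep only the largest term in (1), apply the conversion of Section 3.2, and optimize over $\alpha$. For $m\delta<1$, this shows that the analysis of [6] requires

$$\sigma\ge\Delta_{\max}\sqrt{2\log(1/(m\delta))}\,/\,\epsilon .$$

For the second baseline, write $\delta_{\rm G}(\epsilon;K)=\mathbb E(1-e^{\epsilon-KG-K^2/2})_+$. For every $s>0$ this gives

$$\delta_{\rm JC}(\epsilon)\ge\frac{1-e^{-s}}m\,\Phi\Big(-\frac{\epsilon+s}K\Big).\tag{5}$$

Fix $\kappa$ and $\epsilon$, set $\delta=m^{-2}$, and let $m\to\infty$. Both baselines require $\sigma=\Omega(\Delta_{\max}\sqrt{\log m})$; for the second, take $s=\epsilon$ in (5). By Proposition 3, $\sigma=O(\Delta_{\max}/\sqrt{\log m})$ suffices.

Table 1 gives a finite example. Its second row uses (5) with $s=0.01$, and its third uses $A\ge\log21$.

| Accounting method | $\sigma/\Delta_{\max}$ |
|---|---|
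| Bound (1) with conversion [6] | more than 47 required |
| Lossless joint convexity [16] | more than 27 required |
| Proposition 3 | 3 suffices |

Table 1: Noise for $m=1000$, $\kappa=9$, $\epsilon=0.1$, $\delta=10^{-8}$.

## 6 CONCLUSIONS

We determined the worst-case privacy profile of permuted SGD with output perturbation and derived a Rényi guarantee that improves the main result of [6]. The algorithm is unchanged, so the improvement translates directly into less noise.

Three questions remain open: the exact Rényi curve outside the large-noise regime, the exact profile for $\eta_0>2/(L+\mu)$, and the exact profile when the full gradient, including the regularizer, is bounded by $R$. Our upper bounds hold in all three cases.

# SUPPLEMENTARY MATERIAL

Throughout, $\gamma=e^\epsilon\ge1$, and the summand of $h$ is written

$$k_c(t)=(e^{ct-c^2/2}-\gamma)_+-(\gamma e^{-ct-c^2/2}-1)_+ .$$

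## A Proof of Lemma 4

Let $P,Q$ be the output laws on neighbors $D,D'$. By symmetry we may assume that they differ in record $n$. Fix an event $E$ and put $u(z)=\Phi^{-1}(\Pr[\mathcal A(z)\in E])$.

Any two sequences are linked by single-position changes. So if $u$ is infinite somewhere, (3) shows that it takes the same infinite value everywhere. In that case $P(E)-\gamma Q(E)\le0=\lim_{a\to-\infty}\Psi(a)$. Assume from now on that $u$ is finite.

**Intervals.** A permutation $\pi$ places record $\pi(i)$ at position $i$. Let $S_i=\{\pi:\pi(i)=n\}$, which has $N=(n-1)!$ elements. For $\pi\in S_i$ and $y\in\mathcal Z$, let $z(\pi,y)$ be the sequence with $y$ at position $i$ and $d_{\pi(k)}$ at each position $k\ne i$. Set $\ell(\pi)=\inf_yu(z(\pi,y))$. By (3), $\ell(\pi)$ is finite and

$$\ell(\pi)\le u(z(\pi,y))\le\ell(\pi)+c_i\qquad\text{for all }y.\tag{6}$$

Applying (6) with $y=d_n$ and $y=d_n'$ gives

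$$P(E)-\gamma Q(E)\le\frac1{nN}\sum_{i=1}^n\sum_{\pi\in S_i}\big[\Phi(\ell(\pi)+c_i)-\gamma\Phi(\ell(\pi))\big].\tag{7}$$

**Swapping.** Fix $i\ne k$. For $\pi\in S_i$, let $\pi'$ be obtained by exchanging the entries at positions $i$ and $k$. This map is a bijection from $S_i$ to $S_k$.

Let $y=d_{\pi(k)}$. The sequences $z(\pi,y)$ and $z(\pi',y)$ both have $y$ at positions $i$ and $k$, and they agree elsewhere. Hence (6) gives

$$\ell(\pi)\le u(z(\pi,y))=u(z(\pi',y))\le\ell(\pi')+c_k .$$

**Sorting.** Let $\ell_i^{(1)}\le\dots\le\ell_i^{(N)}$ be the values of $\ell$ on $S_i$, with multiplicity. An entrywise inequality between two lists is preserved when both lists are sorted. Therefore

$$\ell_i^{(r)}\le\ell_k^{(r)}+c_k\qquad\text{for all }i,k,r,$$

the case $i=k$ being trivial. Put $a_r=\max_i\ell_i^{(r)}$. Then $\ell_k^{(r)}\in[a_r-c_k,a_r]$ for every $k$. Grouping the terms of (7) by rank yields

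$$P(E)-\gamma Q(E)\le\frac1N\sum_{r=1}^N\Psi(a_r)\le\sup_a\Psi(a).\qquad\square$$

## B Proof of Lemma 5

Let $\psi_c(a)=\max_{l\in[a-c,a]}[\Phi(l+c)-\gamma\Phi(l)]$, and first suppose $c>0$. The bracket has derivative $\phi(l)(e^{-cl-c^2/2}-\gamma)$ in $l$. It therefore increases up to $l^*=-\epsilon/c-c/2$ and decreases afterwards. There are three cases.

- If $a\le l^*$, the maximizer is $a$, and $\psi_c'(a)=\phi(a)(e^{-ca-c^2/2}-\gamma)$.
- If $l^*\le a\le l^*+c$, the maximizer is $l^*$, and $\psi_c'(a)=0$.
- If $a\ge l^*+c$, the maximizer is $a-c$, and $\psi_c'(a)=\phi(a)(1-\gamma e^{ca-c^2/2})$.

In each case $\psi_c'(a)=\phi(a)k_c(-a)$. This also holds for $c=0$, where $\psi_0=(1-\gamma)\Phi$ and $k_0=1-\gamma$. Since $\psi_c(a)\to0$ as $a\to-\infty$,

$$\Psi(a)=\int_{-a}^\infty h(t)\phi(t)\,dt .$$

Each $k_c$ is continuous and nondecreasing, and for $c>0$ it tends to $\pm\infty$ as $t\to\pm\infty$. So $h$ has a root $t_0$. The integral is largest at $-a=t_0$, where it equals $\mathbb E\,h(G)_+$. $\square$

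## C Proof of Proposition 1

### Part (a)

Let $\mathcal A$ be Algorithm 1 without the permutation. By Section 4.1 and Lemma 1, it satisfies (3) with constant $c_j$ at each position of batch $j$. Lemmas 4 and 5 give the claim.

### Part (b)

We build a loss whose second coordinate acts as a clock, so that the unmodified records can behave differently in different batches. Storing side information in the iterate was used for non-convex losses in [2]. Here it must be done while preserving strong convexity.

By translation, assume $\mathbf w_0=0$. Write $x$ and $v$ for the first two coordinates of $\mathbf w$. Number the gradient steps $t=1,\dots,mT$, and let $j(t)$ be the batch used at step $t$.

**The clock.** Run the gradient and averaging steps of Algorithm 1 on the function $\frac\lambda2(v-1)^2$, starting from $v=0$. Let $v_t$ be the point at which step $t$ evaluates the gradient.

Then $1-v_t$ is a polynomial in $\lambda$ of degree exactly $t-1$. Indeed, a gradient step multiplies it by $1-\eta\lambda$, and an average has the degree of its last term. These polynomials are distinct, so $v_1,\dots,v_{mT}$ are distinct for all but finitely many $\lambda$.

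Since $\eta_0\mu<1$, we may choose such a $\lambda\in(\mu,L)$ with $\eta_0\lambda<1$, as close to $\mu$ as we wish.

**The target.** Fix $\xi>0$ and put $R'=R/\sqrt{1+\xi^2}$. Let $\boldsymbol\Delta'$ be the output of the sensitivity recursion with $(R',1-\eta\lambda)$ in place of $(R,\rho)$. Let $\mathbf c'=\boldsymbol\Delta'/\sigma$.

By Lemma 5, there are $a\in\mathbb R$ and $l_j\in[a-c_j',a]$ with

$$\frac1m\sum_j\big[\Phi(l_j+c_j')-\gamma\Phi(l_j)\big]=\delta_{\mathbf c'}(\epsilon).\tag{8}$$

Write $l_j=a-c_j'(1+\theta_j)/2$ with $\theta_j\in[-1,1]$.

**The loss.** Choose a smooth, compactly supported function $\theta:\mathbb R\to[-1,1]$ that equals $\theta_{j(t)}$ near each $v_t$. Choose a smooth function $\zeta$ with $\zeta(x)=x$ near $0$, such that $\zeta'$ is compactly supported, $|\zeta'|\le1$, and $\sup|\zeta|\cdot\sup|\theta'|\le\xi$. Integrating a sufficiently narrow bump function gives such a $\zeta$.

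For $V>0$ and records $d\in\{+1,-1,\circ\}$, define

$$f(\mathbf w,d)=\frac\lambda2\|\mathbf w-V\mathbf e_2\|^2-R'g_d(\mathbf w),\qquad g_{\pm1}=\pm x,\qquad g_\circ=V\,\theta(v/V)\,\zeta(x/V).$$

The first two components of $\nabla g_\circ$ are $\theta\zeta'$ and $\theta'\zeta$, and the others vanish. So $\|R'\nabla g_d\|\le R$ for every $d$, and Condition 2 holds.

The Hessian of $g_\circ$ is $O(1/V)$, uniformly in $\mathbf w$. As $\mu<\lambda<L$, we have $f\in\mathcal F$ for large $V$. We also take $V$ so large that $\zeta'(x/V)=1$ whenever $|x|\le R'/\lambda$.

**The trajectory.** We claim that on every input, step $t$ starts at a point with $v=Vv_t$ and $|x|\le R'/\lambda$. This holds for $t=1$.

At such a point, $\nabla g_\circ=\theta_{j(t)}\mathbf e_1$ and $\nabla g_{\pm1}=\pm\mathbf e_1$. Every coordinate other than $x$ is therefore moved only by the quadratic term. The first coordinate is updated by

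$$x\leftarrow(1-\eta\lambda)x+\eta R'\,\bar y,$$

where $\bar y\in[-1,1]$ is the mean of the batch when $\circ$ is read as $\theta_{j(t)}$. This update and the averaging step both preserve $|x|\le R'/\lambda$. The claim follows by induction.

**The test.** Take $D=(\circ,\dots,\circ,+1)$ and $D'=(\circ,\dots,\circ,-1)$. Let $x_\circ$ be the final value of $x$ when all records are $\circ$. The recursion for $x$ is linear. So if the record $\pm1$ lands in batch $j$, the final value is

$$x_\circ+\Delta'[j]\,(\pm1-\theta_j)/2 .$$

Let $E$ be the event that the first coordinate of the noisy output exceeds $x_\circ-\sigma a$. Its probability is $\frac1m\sum_j\Phi(l_j+c_j')$ under $D$ and $\frac1m\sum_j\Phi(l_j)$ under $D'$. By (8), the profile at $\epsilon$ is at least $\delta_{\mathbf c'}(\epsilon)$.

Finally, let $\lambda\downarrow\mu$ and $\xi\downarrow0$. Since $\rho=1-\eta\mu$, we have $\mathbf c'\to\mathbf c$. Dominated convergence in (4) gives $\delta_{\mathbf c'}(\epsilon)\to\delta_{\mathbf c}(\epsilon)$. Together with (a), this proves (b).

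### Part (c)

The output laws are Gaussian mixtures, so they are mutually absolutely continuous. Part (a) applies to both orders of a neighboring pair, and Lemma 2 gives the RDP guarantee.

Applied to the pair $\mathcal N(c,1),\mathcal N(0,1)$, Lemma 2 reads

$$1+\alpha(\alpha-1)\int_0^\infty\big(e^{(\alpha-1)\epsilon}+e^{-\alpha\epsilon}\big)\delta_{\rm G}(\epsilon;c)\,d\epsilon=e^{\alpha(\alpha-1)c^2/2}.$$

So replacing $\delta_{\mathbf c}$ by $\delta_{\rm JC}$ in the definition of $\epsilon_{\mathbf c}(\alpha)$ gives exactly (1). Since $\delta_{\mathbf c}\le\delta_{\rm JC}$, we obtain $\epsilon_{\mathbf c}(\alpha)\le\epsilon_{\rm CLK}(\alpha)$.

Suppose now that some $c_j<K$, and put $t=\epsilon/K+K$. The first term of $k_K(t)$ is positive. For all large $\epsilon$, the subtracted term of $k_{c_j}(t)$ is positive too, because

$$\epsilon-c_jt-c_j^2/2=\epsilon(1-c_j/K)-c_jK-c_j^2/2>0 .$$

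On a neighborhood of $t$, the integrand of (4) is then strictly smaller than that of $\delta_{\rm JC}$. Hence $\delta_{\mathbf c}(\epsilon)<\delta_{\rm JC}(\epsilon)$ for all large $\epsilon$, and the Rényi inequality is strict. $\square$

## D Proofs of Propositions 2 and 3

Both upper bounds rest on one estimate.

**Lemma 6.** *Let $X=G+K/2$, $q=\bar c/K$ and $\omega(x)=q(e^{Kx}-1)$. Then*

$$\delta_{\mathbf c}(\epsilon)\le\mathbb E\big[(\omega(X)-\epsilon)_+\,\mathbf 1\{KX>\epsilon\}\big].$$

*Proof.* Suppose $h(t)>0$, and put $x=t+K/2$. Then $c_jt-c_j^2/2>\epsilon$ for some $j$. Hence $t>0$ and $Kx>\epsilon$.

For $c\in[0,K]$, let $W=e^{ct+c^2/2}$. We have

$$k_c(t)\le(W-\gamma)_+-(\gamma/W-1)_+\le W-1-\epsilon .$$

If $W\ge\gamma$, the last step follows from $\gamma\ge1+\epsilon$. If $W<\gamma$, it follows from $1-\gamma/W\le\log(W/\gamma)\le W-1-\epsilon$.

By convexity of the exponential, $W-1\le e^{cx}-1\le\frac cK(e^{Kx}-1)$. Averaging over $c=c_j$ gives $h(t)\le\omega(x)-\epsilon$. $\square$

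### Upper bound in Proposition 2

Put $\beta=\alpha-1$. For $\epsilon,x\ge0$ we have

$$e^{\beta\epsilon}+e^{-\alpha\epsilon}\le2\cosh(\beta\epsilon),\qquad\phi(x-K/2)\le e^{Kx/2}\phi(x),\qquad\omega(x)\le\bar c\,xe^{Kx}.$$

Lemma 6 and Tonelli's theorem give

$$e^{\beta\epsilon_{\mathbf c}(\alpha)}\le1+\alpha\beta\int_0^\infty I(x)\,e^{Kx/2}\phi(x)\,dx,\qquad I(x)=\int_0^{Kx}2\cosh(\beta\epsilon)\,(\omega(x)-\epsilon)_+\,d\epsilon .$$

*The range $x\le r$.* Put $g=\bar c\,e^{Kr}$. Then $\omega(x)\le gx$, so $I(x)\le2(\cosh(\beta gx)-1)/\beta^2$. This range contributes at most $e^{Kr/2}(e^{\beta^2g^2/2}-1)/\beta^2$ to the integral.

*The range $x>r$.* Here $I(x)\le e^{\beta Kx}\omega(x)^2\le\bar c^2x^2e^{(\alpha+1)Kx}$. Also $(\alpha+\frac32)K\le r/4<x/4$. Using $xe^{-x^2/8}\le2e^{-1/2}$, this range contributes at most

$$\frac{\bar c^2}{\sqrt{2\pi}}\int_r^\infty x^2e^{-x^2/4}dx\le\frac{8e^{-1/2}}{\sqrt{2\pi}}\,\bar c^2e^{-r^2/8}\le2\bar c^2e^{-r^2/8}.$$

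Let $M=\frac\alpha\beta e^{Kr/2}\ge1$. Bernoulli's inequality gives $1+M(y-1)\le y^M$ for $y\ge1$. Therefore

$$e^{\beta\epsilon_{\mathbf c}(\alpha)}\le\exp\big(\tfrac12\alpha\beta\bar c^2e^{5Kr/2}\big)+2\alpha\beta\bar c^2e^{-r^2/8}.$$

Since $e^s+s'\le e^{s+s'}$ for $s,s'\ge0$, taking logarithms proves the bound.

### Lower bounds in Proposition 2

Take $\mathbf w_0=0$ and $f(\mathbf w,d)=\frac\mu2\|\mathbf w\|^2-R'd\,w_1$, with records $d\in[-1,1]$ and $0\le R'\le R$. For $b\in\{0,\frac12\}$, let $D$ and $D'$ consist of $n-1$ copies of $2b-1$, followed by $+1$ and $-1$ respectively. Put $c_j'=(R'/R)c_j$ and $s=\frac1m\sum_jc_j'$.

The recursion for $w_1$ is linear with coefficient $\rho=1-\eta\mu$. After a common shift and division by $\sigma$, the first output coordinate $Y$ therefore has laws

$$P=\frac1m\sum_j\mathcal N\big((1-b)c_j',1\big),\qquad Q=\frac1m\sum_j\mathcal N(-bc_j',1).$$

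Hölder's inequality gives $\mathbb E_Pe^{(\alpha-1)sY}\le H_\alpha(P;Q)^{1/\alpha}(\mathbb E_Qe^{\alpha sY})^{(\alpha-1)/\alpha}$. Equivalently,

$$\mathrm D_\alpha(P\|Q)\ge\frac\alpha{\alpha-1}\log\mathbb E_Pe^{(\alpha-1)sY}-\log\mathbb E_Qe^{\alpha sY}.$$

By Jensen's inequality,

$$\log\mathbb E_Pe^{(\alpha-1)sY}\ge\tfrac12(\alpha-1)^2s^2+(\alpha-1)(1-b)s^2 .$$

Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and then $\log y\le y-1$,

$$\log\mathbb E_Qe^{\alpha sY}\le\tfrac12\alpha^2s^2-\alpha bs^2+\tfrac12\alpha^2s^2b^2K^2 .$$

Together these give $\mathrm D_\alpha(P\|Q)\ge\frac12\alpha s^2(1-\alpha b^2K^2)$. By data processing, the full output has at least this divergence. The choice $b=0$, $R'=R$ proves the bound for $\mathcal F$.

For the second claim, take $b=\frac12$ and $R'=(1-1/\nu)R$. Let $\Theta$ be the ball of radius $R/(\mu\nu)$ about the origin. Then $\|\nabla f\|\le R$ on $\Theta$.

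On $D$ and $D'$, every iterate has norm at most half the current value of $\max_j\Delta[j]$. By (2) it lies in $\Theta$, so the projection never acts. Since $s=(1-1/\nu)\bar c$, the stated factor follows. $\square$

### Proof of Proposition 3

Here $e^A=1+\epsilon/q$. Lemma 6 gives

$$\delta_{\mathbf c}(\epsilon)\le q\,\mathbb E(e^{KX}-e^A)_+\le\mathbb E\big[e^{KX}\mathbf 1\{KX>A\}\big]=e^{K^2}\Phi\Big(\frac{3K}2-\frac AK\Big).$$

Let $B=\sqrt{2\log(1/\delta)}$. The hypothesis says that $A/K\ge B+\sqrt{3A}$. This implies $3K\le\sqrt{3A}$, and hence $A/K-3K/2\ge B+3K/2$. Since $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$,

$$\delta_{\mathbf c}(\epsilon)\le e^{K^2-B^2/2-9K^2/8}\le\delta .$$

Proposition 1(a) completes the proof. $\square$
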